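# Which Tensor Decompositions Can Be Fitted from a Small Subtensor?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayashi and Yoshida proposed estimating the residual error of Tucker decomposition from a random $s\times\cdots\times s$ subtensor. We study how far this method extends. Inputs have fixed order and entries in $[-1,1]$, and the mean squared residual is wanted up to an additive error $\epsilon$. The factors may be arbitrarily large or ill-conditioned.

First, we show that a sample size independent of the input size suffices for *every* model that is closed under taking subtensors, with repeated indices allowed. This bound is not explicit. Second, we prove a dichotomy for multilinear formats whose factors are indexed by sets of modes. If these sets form an acyclic hypergraph, then $s=\mathrm{poly}(r/\epsilon)$ suffices at rank $r$. Otherwise, already at rank one, every algorithm needs $(1/\epsilon)^{\Omega(\log(1/\epsilon))}$ queries. Finally, we show that $s=\mathrm{poly}(r)/\epsilon^2$ suffices for partition rank.

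## 1 Introduction

Before decomposing a large tensor, one has to choose a model. Tucker, CP and tensor-train decompositions attach one factor to each mode. Other models have factors that depend on several modes. For example, the Bhattacharya–Mesner (BM) decomposition [21] has the form
$$T_{xyz}=\sum_{j=1}^r A_j(x,y)B_j(y,z)C_j(x,z).$$
A tensor has partition rank at most $r$ [22] if it is a sum of $r$ products of two tensors on complementary nonempty sets of modes.

The residual error tells us how well such a model can fit the data. Hayashi and Yoshida [17] proposed Algorithm 1 for estimating it in the Tucker case. Its cost does not depend on the input size.

---
**Algorithm 1**

**Input:** Query access to $X\in[-1,1]^{N_1\times\cdots\times N_K}$, a model $\mathcal C$, and a sample size $s$.

1. For each mode $k$, draw a sequence $S_k$ of $s$ independent uniform indices from $[N_k]$.
2. Read the subtensor $X|_S$ indexed by $S=(S_1,\dots,S_K)$.
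3. Return the infimum of the mean squared error between $X|_S$ and a member of $\mathcal C$.

---

Their analysis takes $s=2^{\Theta(1/\epsilon^{2K-2})}$. Its error bound involves the largest entry of an optimal core, which is $\sqrt{N_1\cdots N_K}$ for the all-ones tensor.

The size of the parameters is the main difficulty in this problem. Good approximations may need huge factors that almost cancel. A solution found on a sample may then extend to a tensor that is accurate almost everywhere and enormous on a few entries. The sample misses those entries, but the squared error counts them. We ask for which models the method works despite this, and at what cost.

### 1.1 Our Contributions

Throughout, the order $K$ is fixed, the input has entries in $[-1,1]$, and the error is additive.

**Algorithm 1 works for every restriction-closed model (Theorem 3.3).** The only assumption is that selecting, permuting and repeating indices preserves membership in the model. All the decompositions above qualify, as do their nonnegative versions, their sums, and their images under entrywise nonlinearities. The sample size depends on the model, and the proof does not make it explicit.

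**Acyclicity characterizes polynomial cost (Theorem 4.3).** For a multilinear format, let $H$ be the hypergraph that records the modes on which each factor depends. If $H$ is acyclic, then $s=\mathrm{poly}(r/\epsilon)$ suffices. This includes Tucker, CP, tensor trains, tensor rings, and chains of overlapping factors. If $H$ is cyclic, then no algorithm has query complexity polynomial in $1/\epsilon$ at rank one. The BM decomposition is the smallest example. The obstruction disappears if the loss on each entry is clipped.

**Partition rank has error $\mathrm{poly}(r)/\sqrt s$ (Theorem 4.5).** Here terms of different shapes can cancel. We control this by a dimension-free structure theorem for the associated orthogonal projections.

## 2 Preliminaries

**Tensors.** Fix $K\ge2$. Implicit constants may depend on $K$. A tensor is *bounded* if its entries lie in $[-1,1]$. We write $\|X\|^2=\mathbf E_xX_x^2$, where $x$ is a uniform position. For index sequences $S=(S_1,\dots,S_K)$ of any positive lengths, with repetitions allowed, the *restriction* of $X$ is
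$$(X|_S)_{i_1\cdots i_K}=X_{S_1(i_1)\cdots S_K(i_K)}.$$
An *$s$-sample* is a random $S$ as in Algorithm 1.

**Models.** A *model* $\mathcal C$ is a nonempty family of real order-$K$ tensors that is closed under restriction. Define
$$\ell(X)=\inf_{T\in\mathcal C}\|X-T\|^2,\qquad m_s(X)=\mathbf E\,\ell(X|_S),$$
where $T$ has the size of $X$ and $S$ is an $s$-sample. By repeating one entry, we see that $\mathcal C$ contains constant tensors of all sizes with a common value $b$. Hence $\ell(X)\le B:=(1+|b|)^2$ for bounded $X$. Since $\sqrt\ell$ is a distance function, $\ell$ is continuous.

**Lemma 2.1.** *For bounded $X$, we have $m_s(X)\le m_{s+1}(X)\le\ell(X)$ and*
$$\Pr\big[|\ell(X|_S)-m_s(X)|>\epsilon\big]\le2\exp\big(-2\epsilon^2s/(K(2+\sqrt B)^4)\big).$$

*Proof.* For $T\in\mathcal C$, we have $T|_S\in\mathcal C$ and $\mathbf E\|X|_S-T|_S\|^2=\|X-T\|^2$. Thus $m_s\le\ell$. The same computation applies when we delete a random position from each sequence of an $(s+1)$-sample, which gives monotonicity.

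Suppose one sampled index changes. In a nearly optimal solution, replace the affected slice by the parallel slice with the least error. This shows that $\ell(X|_S)$ changes by at most $(2+\sqrt B)^2/s$. Now apply McDiarmid's inequality. $\square$

**Formats.** Let $H$ be a family of nonempty subsets of $[K]$ with union $[K]$. A *format on $H$ of rank $r$* is the model consisting of all tensors
$$T_x=G\big((a_e(x_e))_{e\in H}\big),\qquad x_e=(x_k)_{k\in e}.$$
The vectors $a_e(x_e)\in\mathbb R^r$ are arbitrary. The core $G$ ranges over a prescribed affine space of multilinear forms. Tucker decomposition allows every core, whereas CP, tensor-ring and BM decompositions prescribe one core. The *rank-one format* consists of the scalar products $\prod_{e\in H}a_e(x_e)$.

We call $H$ *acyclic* if the modes can be deleted one at a time so that each, when deleted, lies in only one inclusion-maximal set of the remaining family. Otherwise $H$ is *cyclic*. This is the usual $\alpha$-acyclicity [7]. Note that a tensor ring is acyclic, because its $H$ consists of singletons.

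**Labeling problems.** A *face* is a pair $(e,x_e)$ with $e\subseteq[K]$, including $e=\emptyset$. A labeling $a$ assigns a vector in $\mathbb R^r$ to each face. We write $a(x)$ for the labels of the $2^K$ faces of a position $x$.

A *labeling problem of complexity $r$* is a family $g=(g_x)$ of functions $g_x:\mathbb R^{r2^K}\to[0,1]$. We require each set $\{(a,z):g_x(a)<z\}$ to be a Boolean combination of at most $r$ polynomial inequalities of degree at most $r$. Put
$$\mathrm{opt}(g)=\inf_a\mathbf E_x\,g_x(a(x)).$$
The restriction $g|_S$ is defined as for tensors.

## 3 Correctness of Algorithm 1

The lemmas in this section and the next are proved in the supplementary material. The first states that unbounded parameters are harmless when the loss is bounded.

**Lemma 3.1.** *There is a constant $C_K$ such that every labeling problem of complexity $r$ satisfies*
$$\mathrm{opt}(g)-\epsilon\le\mathbf E\,\mathrm{opt}(g|_S)\le\mathrm{opt}(g)$$
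*whenever $\epsilon\in(0,1)$ and $S$ is an $s$-sample with $s\ge(2r/\epsilon)^{C_K}$.*

The second lemma bounds the residual of an arbitrary model by a problem with finitely many labels. An infinite random array $W=(W_x)_{x\in\mathbb N^K}$ is *exchangeable* if its law is invariant under separate permutations of the indices in each mode. Let $W^s$ be its restriction to $[s]^K$.

**Lemma 3.2.** *Let $\mathcal C$ be a model, $W$ a bounded exchangeable array, and $\epsilon>0$. There are an integer $L$ and reals $\mu_c,\nu_c$, for $c\in[L]^{2^K}$, with the following property. Define*
$$\Lambda(X)=\min_\gamma\mathbf E_x\big[X_x^2-2\mu_{\gamma(x)}X_x+\nu_{\gamma(x)}\big],$$
*where $\gamma$ labels the faces by elements of $[L]$. Then:*

1. *$\ell(X)\le\Lambda(X)$ for every bounded tensor $X$.*
2. *$\mathbf E\Lambda(W^t)\le\sup_s\mathbf E\ell(W^s)+\epsilon$ for every $t$.*

**Theorem 3.3.** *For every model $\mathcal C$ and all $\epsilon,\delta\in(0,1)$, there is $s_0=s_0(\mathcal C,\epsilon,\delta)$ such that the following holds. For every bounded $X$ and every $s\ge s_0$, Algorithm 1 returns $\ell(X)\pm\epsilon$ with probability at least $1-\delta$.*

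*Proof.* By Lemma 2.1, it suffices to show that $\sup_X(\ell(X)-m_s(X))\to0$. Otherwise, there are $\epsilon>0$ and bounded tensors $X_n$ with
$$\ell(X_n)\ge m_n(X_n)+3\epsilon.\tag{1}$$

Sampling infinite index sequences from $X_n$ gives an exchangeable array. By compactness, we can pass to a subsequence on which these arrays converge in law to a bounded exchangeable array $W$, and $m_n(X_n)$ converges to some $\rho$. Continuity and monotonicity give
$$\mathbf E\ell(W^s)=\lim_n m_s(X_n)\le\rho\qquad\text{for every }s.$$

Take $\Lambda$ from Lemma 3.2. Encode its $L$ labels by intervals of $\mathbb R$. After a fixed affine rescaling, $\Lambda(X)$ is the optimum of a labeling problem whose complexity does not depend on $X$. By Lemma 3.1, there is $t$ such that a $t$-sample satisfies $\Lambda(X)\le\mathbf E\Lambda(X|_S)+\epsilon$ for all bounded $X$. Since $\Lambda$ is continuous,
$$\limsup_n\ell(X_n)\le\lim_n\mathbf E\Lambda(X_n|_S)+\epsilon=\mathbf E\Lambda(W^t)+\epsilon\le\rho+2\epsilon.$$
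This contradicts (1). $\square$

## 4 Sample Complexity of Algorithm 1

### 4.1 Multilinear Formats

In an acyclic format, rare large entries can be removed by discarding a small fraction of the factor entries.

**Lemma 4.1.** *Let $H$ be acyclic and let $T_x=\sum_{j=1}^R\prod_{e\in H}A_{e,j}(x_e)$. Suppose that $\Pr_x[|T_x|>\tau]\le\beta$, where $\tau>0$ and $\beta\in(0,1)$. Then there are sets $E_e$ with*
$$\sum_{e\in H}\Pr_x[x_e\in E_e]\le KR^K\beta^{2^{-K}}$$
*such that $|T_x|\le R^K\tau$ whenever $x_e\notin E_e$ for all $e\in H$.*

In a cyclic format, rare entries can be much more expensive to repair.

**Lemma 4.2.** *Consider the rank-one format on a cyclic $H$. For every sufficiently large prime $N$, there are a bounded tensor $X$ and a member $T^*$ of the format such that*
$$\Pr_x[X_x\ne T^*_x]\le1/N\qquad\text{and}\qquad\ell(X)\ge\exp\big(-O(\sqrt{\log N})\big).$$

**Theorem 4.3.** *Let $\epsilon,\delta\in(0,1)$.*

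1. *Suppose that $H$ is acyclic. For every format on $H$ of rank $r$ and every bounded $X$, Algorithm 1 with*
$$s=(2r/\epsilon)^{O(1)}+O(\epsilon^{-2}\log(2/\delta))$$
*returns $\ell(X)\pm\epsilon$ with probability at least $1-\delta$.*
2. *Suppose that $H$ is cyclic and $\epsilon$ is sufficiently small. For the rank-one format, distinguishing $\ell(X)=0$ from $\ell(X)\ge\epsilon$ with probability $2/3$ requires $(1/\epsilon)^{\Omega(\log(1/\epsilon))}$ queries on sufficiently large bounded inputs. This holds even for adaptive randomized algorithms.*

*Proof.* (1) Every member of the format is a sum of $R=r^{|H|}$ products. Set
$$\beta=\big(\epsilon/(KR^K)\big)^{2^K},\qquad\tau=1+\beta^{-1/2},\qquad M=(1+R^K\tau)^2,$$
and define the clipped residual
$$\ell^M(X)=\inf_{T\in\mathcal C}\mathbf E_x\min\{(X_x-T_x)^2,M\}.$$

The format contains zero, so we need only consider $T$ with clipped loss at most $1$. For such $T$, Markov's inequality gives $\Pr[|T_x|>\tau]\le\beta$. Apply Lemma 4.1 and set $a_e(x_e)=0$ for $x_e\in E_e$. This replaces at most an $\epsilon$ fraction of the entries by zero, each at a loss of at most $1$. On all other entries the squared error is at most $M$. Hence $\ell(X)\le\ell^M(X)+\epsilon$.

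Store the parameters of the core in the label of the empty face. Then $\ell^M/M$ is the optimum of a labeling problem of complexity $O(R)$. Lemma 3.1, with accuracy $\epsilon/M$, gives
$$m_s(X)\ge\mathbf E\ell^M(X|_S)\ge\ell^M(X)-\epsilon\ge\ell(X)-2\epsilon$$
for $s\ge(2r/\epsilon)^{O(1)}$. Apply Lemma 2.1 and rescale $\epsilon$.

(2) Choose a prime $N$ with $\log N=\Theta(\log^2(1/\epsilon))$ for which Lemma 4.2 gives $\ell(X)\ge2\epsilon$. Put $s=\lfloor(N/100)^{1/K}\rfloor$, and let $t$ be sufficiently large. We compare two random inputs of side $t$.

The first is obtained by taking an $s$-sample $S$ and then restricting $X|_S$ to a $t$-sample. With probability at least $0.99$, we have $X|_S=T^*|_S$, and the input has residual zero.

The second is the restriction of $X$ to a $t$-sample. With probability at least $0.99$, every index occurs at least $2^{-1/K}$ times its expected number of occurrences. In that case, restrict any approximation of the input to one random occurrence of each index. The expected squared error grows by a factor of at most $2$. So the input has residual at least $\ell(X)/2\ge\epsilon$.

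An algorithm with $Q$ queries touches at most $Q$ indices per mode. Reveal the random choices only when they are needed. For the first input, the underlying indices of $X$ are independent and uniform until two touched indices select the same position of $S$. Thus the two transcripts have total variation distance at most $KQ^2/s$. It follows that $Q=\Omega(\sqrt s)=N^{\Omega(1)}$. $\square$

The application of Lemma 3.1 did not use acyclicity. Hence, for every $H$, the clipped residual $\ell^M$ with $M\ge1$ can be estimated from a subtensor of side $\mathrm{poly}(rM/\epsilon)$.

### 4.2 Partition Rank

For finite-dimensional Euclidean spaces $\mathcal H_1,\dots,\mathcal H_n$, write $\mathcal H_I=\bigotimes_{k\in I}\mathcal H_k$. An operator on $\mathcal H_I$ is extended by the identity on the other modes. Its trace norm $\|\cdot\|_1$ is computed on $\mathcal H_I$.

**Lemma 4.4.** *Let $B_j\in\mathcal H_{I_j}$, where $\emptyset\ne I_j\subseteq[n]$ for $j\in[r]$. Let $Z$ be the projection onto the orthogonal complement of $\sum_jB_j\otimes\mathcal H_{[n]\setminus I_j}$. Then there are operators $\widehat Z_I$ on $\mathcal H_I$ with*
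$$Z=\sum_{I\subseteq[n]}\widehat Z_I,\qquad\sum_I\|\widehat Z_I\|_1\le(2r)^{C_n},$$
*where $C_n$ depends only on $n$.*

The bound depends neither on the dimensions nor on the angles between the subspaces.

**Theorem 4.5.** *For the model of partition rank at most $r$, every bounded $X$ and an $s$-sample $S$ satisfy*
$$\mathbf E|\ell(X|_S)-\ell(X)|\le(2r)^{O(1)}/\sqrt s.$$

*Proof.* By the triangle inequality, it suffices to consider sampling a single mode $k$. Give the other $n=K-1$ modes their normalized inner products, so that each slice $X_i$ has norm at most $1$.

In each of the $r$ terms, let $B_j$ be the factor that does not involve mode $k$. Once these factors are fixed, the slices of the approximation range independently over the subspace in Lemma 4.4. Therefore
$$\ell(X)=\inf_Z\mathbf E_i\langle X_i,ZX_i\rangle=\inf_Z\sum_I\mathrm{tr}\big(\widehat Z_I\,\mathbf E_i\rho_{i,I}\big),$$
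where $\rho_{i,I}$ is the partial trace of $X_iX_i^*$ onto $\mathcal H_I$.

Each $\rho_{i,I}$ is positive semidefinite with trace at most $1$, so its Hilbert–Schmidt norm is at most $1$. Sampling replaces $\mathbf E_i\rho_{i,I}$ by an average of $s$ independent copies. The expected Hilbert–Schmidt error is at most $s^{-1/2}$. By Lemma 4.4, the expected absolute change in $\ell$ is at most $2^n(2r)^{C_n}s^{-1/2}$. $\square$

## 5 Related Work

Algorithm 1 is due to Hayashi and Yoshida [17]. Sampling for low-rank matrix approximation goes back to Frieze, Kannan and Vempala [14]. The covariance step in Theorem 4.5 is familiar from kernel PCA [26], and the new ingredient is Lemma 4.4. Briët and Castro-Silva [9] and Draisma and Karam [11] study the exact rank of subtensors, which does not determine their approximation error.

Sampling theorems for dense constraint satisfaction were proved in [16, 3]. Bei and Wu [8] recently obtained sample size $O(\epsilon^{-2})$ for fixed arity and alphabet. Karpinski and Markó [20] treated finite labels on tuples. Carenini and Seth [10] proved that testing implies distance estimation with polynomial loss for dense graphs. Lemma 3.1 belongs to this line of work, but allows unbounded real labels. Its proof uses one-sided subsampling, as in [1], and estimates a best response from an auxiliary sample, as in [28]. It combines these with the dimension bounds of Goldberg and Jerrum [15].

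The closest predecessors of Theorem 3.3 concern hereditary properties and distance estimation for graphs and hypergraphs [4, 13, 24, 6, 12, 18]. There, each entry has bounded influence on the distance. We borrow the idea of resampling a limit object from Austin and Tao [6] and Elek and Szegedy [12]. Lemma 3.2 adds the control of second moments that unbounded approximations require.

The sparse configurations in Lemma 4.2 are those of Ruzsa and Szemerédi [25] and Alon [2], whose dichotomy for subgraph testing is an analogue of Theorem 4.3. Our addition is a chain of multiplicative identities that forces a huge entry from bounded data. The Euler characteristic in the proof of Lemma 4.4 is an alternating sum of Betti numbers, so a dimension-free bound on it also follows from Ananyan and Hochster [5]. We give a direct argument with a bound polynomial in $r$.

## 6 Discussion

Our polynomial bounds concern the number of entries read. Solving the sampled problem has a cost independent of the input size, but we do not claim that this cost is polynomial in $r/\epsilon$. Models that tie factors across modes, such as symmetric CP, are not closed under our restrictions and are not covered.

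Two questions remain open. For cyclic formats, we have a superpolynomial lower bound and a finite upper bound, but no explicit upper bound. Also, Theorem 4.5 handles one important sum of acyclic formats, and we do not know whether every such sum has polynomial sample complexity.

# Supplementary Material

## A Proof of Lemma 3.1

We use three standard facts.

* **Quantifier elimination [23].** Let $n\ge2$. Consider an existential formula over the reals with at most $n$ free variables, $2n$ quantified variables, and $2n$ polynomials of degree at most $n$. It is equivalent to a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$, where $D=n^{O(n^2)}$.
* **Warren's bound (see [15]).** Any $m$ polynomials of degree at most $D$ in $n$ variables have at most $(O(mD))^n$ sign patterns.
* **Uniform convergence [27].** Consider a class of $[0,1]$-valued functions $F$. Suppose that the sets $\{(i,\tau):F(i)<\tau\}$ have VC dimension at most $p$, where $p\ge1$. For $s$ independent samples, the expected supremum of the deviation between empirical and true means is $O(\sqrt{p/s})$.

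*Proof of Lemma 3.1.* The upper bound follows by restricting a labeling. We prove the lower bound by induction on the order, starting with the trivial case of order zero. Put $\eta=\epsilon/(2K)$, and let $t$ be a sufficient sample size for order $K-1$ and accuracy $\eta$.

Fix a mode $k$, and let $\theta$ denote the labels of the faces that do not involve $k$. Given $\theta$ and an index $i\in[N_k]$, optimizing the remaining labels of slice $i$ is a labeling problem of order $K-1$ and complexity $r$. Let $F_\theta(i)$ be its optimum. Different slices share none of these remaining labels, so
$$\mathrm{opt}(g)=\inf_\theta\mathbf E_iF_\theta(i).$$
Sampling mode $k$ replaces $\mathbf E_i$ by an empirical mean $\widehat{\mathbf E}_i$.

Let $S'$ be an independent $t$-sample of the other modes. Let $F_{\theta,S'}(i)$ be the optimum of the slice problem restricted to $S'$. By induction, for all $\theta$ and $i$,
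$$F_\theta(i)-\eta\le\mathbf E_{S'}F_{\theta,S'}(i)\le F_\theta(i).$$
Hence sampling mode $k$ decreases the optimum by at most
$$\sup_\theta(\mathbf E_i-\widehat{\mathbf E}_i)F_\theta(i)\le\eta+\mathbf E_{S'}\sup_\theta(\mathbf E_i-\widehat{\mathbf E}_i)F_{\theta,S'}(i).\tag{2}$$

Fix $S'$ and put $n=2^Krt^{K-1}$. The function $F_{\theta,S'}$ depends on at most $n$ real coordinates of $\theta$. The inequality $F_{\theta,S'}(i)<\tau$ states that there exist slice labels, together with strict upper bounds on the $t^{K-1}$ individual losses, such that these bounds have mean less than $\tau$. For fixed $(i,\tau)$, this is an existential formula of the size considered above.

If $p$ pairs $(i,\tau)$ are shattered, the first two facts give $2^p\le(O(pD^2))^n$. Thus $p=O(n^4)$. By the third fact, the right side of (2) has expectation at most $2\eta$ once $s\ge Cn^4/\eta^2$, for an absolute constant $C$.

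Sampling the $K$ modes in succession therefore loses at most $2K\eta=\epsilon$. Since $t=(2r/\epsilon)^{O(1)}$, the required $s$ is also $(2r/\epsilon)^{O(1)}$. $\square$

## B Proof of Lemma 3.2

**Construction.** By the Aldous–Hoover theorem [19, Chapter 7], we may assume that
$$W_x=f\big((\xi_{e,x_e})_{e\subseteq[K]}\big),$$
where $f$ is measurable and the $\xi_{e,x_e}$ are independent and uniform in $(0,1]$.

Give each face the label $\lceil L\xi_{e,x_e}\rceil$, and call this labeling $\chi$. Its labels are independent and uniform in $[L]$. Let $\omega_c=\mathbf E[W_x\mid\chi(x)=c]$ and $D=1+\sqrt{B+1}$. By martingale convergence, we can choose $L$ to be a power of two with
$$\mathbf E(W_x-\omega_{\chi(x)})^2\le(\epsilon/2D)^2.\tag{3}$$

For each $s$, choose $T^s\in\mathcal C$ with $\|W^s-T^s\|^2\le\ell(W^s)+1/s$. The choice is measurable if we take the first suitable member of a countable dense subset. We always have $\|T^s\|\le D$. For uniform $y\in[s]^K$, define
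$$\mu_c^s=\mathbf E[T^s_y\mid\chi(y)=c],\qquad\nu_c^s=\mathbf E[(T^s_y)^2\mid\chi(y)=c].$$
The conditioning event has probability $L^{-2^K}$, so these numbers are bounded uniformly in $s$. Pass to a subsequence on which they all converge, and call the limits $\mu_c,\nu_c$. All limits below are along this subsequence.

**Proof of (2).** Using the labeling $\chi$ on $W^t$ gives
$$\mathbf E\Lambda(W^t)\le\lim_s\mathbf E\big[W_y^2-2\omega_{\chi(y)}T_y^s+(T_y^s)^2\big].$$
By (3) and Cauchy–Schwarz, replacing $\omega_{\chi(y)}$ by $W_y$ changes the expectation by at most $\epsilon$. The resulting expectation is at most $\mathbf E\ell(W^s)+1/s$.

**Proof of (1).** Fix $X$ and a labeling $\gamma$ of its faces. Let $F$ be the number of faces. In this part, implicit constants may depend on $X$ and $L$.

Choose uniform injections $\phi_k:[N_k]\to[s]$, independently of each other and of $\xi$. Let $\mathcal M$ be the event that $\chi\circ\phi=\gamma$ on every face. Its probability is $L^{-F}$. Since $T^s\circ\phi\in\mathcal C$,
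$$\ell(X)\le\mathbf E_x\mathbf E\big[(X_x-T^s_{\phi(x)})^2\mid\mathcal M\big].\tag{4}$$

Fix $x$. Given $\xi$ and $\phi(x)=y$, let $p_y$ be the probability that the labels match on all faces other than those of $x$. Its mean is $p=L^{2^K-F}$. The inner expectation in (4) equals
$$L^F\,\mathbf E_\xi\mathbf E_y\big[(X_x-T_y^s)^2\,\mathbf 1_{\chi(y)=\gamma(x)}\,p_y\big].\tag{5}$$

We claim that $p_y$ is close to $p$ for all $y$ simultaneously. It does not depend on the labels of the faces of $y$. For $j\ge1$, there are $O(s^j)$ faces with exactly $j$ coordinates different from those of $y$. Each lies in the image of $\phi$ with conditional probability $O(s^{-j})$, so changing its label changes $p_y$ by $O(s^{-j})$. The squared changes sum to $O(1/s)$. McDiarmid's inequality gives
$$\Pr[|p_y-p|>s^{-1/4}]\le2e^{-\Omega(\sqrt s)}.$$
By a union bound, $\mathbf E\max_y|p_y-p|\to0$.

We always have $\mathbf E_y(X_x-T_y^s)^2\le(1+D)^2$. Hence replacing $p_y$ by $p$ changes (5) by $o(1)$, however concentrated the large entries of $T^s$ are. It follows that (5) converges to $X_x^2-2\mu_{\gamma(x)}X_x+\nu_{\gamma(x)}$. Substitute this in (4) and minimize over $\gamma$. $\square$

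## C Proof of Lemma 4.1

We use induction on the order, allowing repeated and empty sets in $H$. At order zero, $T$ is a scalar, and $\beta<1$ implies $|T|\le\tau$.

Let $k$ be the first mode in an elimination order. All sets containing $k$ lie in one set $e\in H$. Write $u=x_{e\setminus\{k\}}$ and $w=x_{[K]\setminus e}$. Collecting the factors that involve $k$ gives
$$T_x=\langle a(x_k,u),m(u,w)\rangle,\qquad a(x_k,u),\,m(u,w)\in\mathbb R^R.$$

Call $(x_k,u)$ *bad* if $\Pr_w[|T_x|>\tau]>\sqrt\beta$, and *good* otherwise. Bad pairs have density at most $\sqrt\beta$. Put them in $E_e$.

For each $u$, consider the vectors $a(x_k,u)$ of the good pairs. Choose among them a basis of their span with maximum volume, and pad it with zeros to obtain $b_1(u),\dots,b_R(u)$. By Cramer's rule, each good vector is a combination of these with coefficients in $[-1,1]$. Put $T_i(u,w)=\langle b_i(u),m(u,w)\rangle$. Then
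$$|T_x|\le\sum_{i=1}^R|T_i(u,w)|\qquad\text{whenever }(x_k,u)\text{ is good}.$$

Each $T_i$ is a sum of $R$ products on the acyclic family $(f\setminus\{k\})_{f\in H}$, and $\Pr[|T_i|>\tau]\le\sqrt\beta$. Apply the induction hypothesis to each $T_i$. Pull each exceptional set back from $f\setminus\{k\}$ to $f$, which preserves its density.

Outside all exceptional sets, $|T_x|\le R\cdot R^{K-1}\tau$. Their total density is at most
$$\sqrt\beta+R(K-1)R^{K-1}\beta^{2^{-K}}\le KR^K\beta^{2^{-K}}.\qquad\square$$

## D Proof of Lemma 4.2

**Reduction to two cases.** Join two modes if they lie in a common member of $H$. By [7], $H$ is acyclic exactly when this graph is chordal and each of its cliques lies in a member of $H$.

A cyclic $H$ therefore has either a chordless cycle or a minimal clique that lies in no member. Give all modes outside it size one, and absorb factors on nonmaximal sets into the others. We may then assume that there are $n\ge3$ modes and that $H$ is either the $n$-cycle or the family of all $(n-1)$-subsets of $[n]$. In both cases:

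* $|H|=n$, and no member contains another;
* every mode is missed by some member;
* for each $f\in H$, the modes outside $f$ induce a connected graph.

**A sparse configuration.** Behrend's construction (see [2]) gives an integer set $D\subseteq[1,N/n]$ in which $d_1+\dots+d_{n-1}=(n-1)d_n$ has only constant solutions, and for which
$$\alpha:=|D|/N\ge\exp\big(-O(\sqrt{\log N})\big).$$
The same property holds modulo $N$. In particular, $D$ has no nonconstant three-term progression modulo $N$.

We define sets $B_e\subseteq\mathbb Z_N^e$, and call $z\in\mathbb Z_N^n$ a *copy* if $z_e\in B_e$ for all $e\in H$.

* For the cycle, require $z_{k+1}-z_k\in D$ for $k<n$, and $z_n-z_1\in\{(n-1)d:d\in D\}$. The copies are the $N|D|$ progressions with difference in $D$.
* For the $(n-1)$-subsets, let $L_k=\sum_j(j-k)z_j$, which does not involve $z_k$. Require $L_k\in D$ on the set $[n]\setminus\{k\}$ for $k=1,2,3$, and impose nothing on the other sets. Since $L_1,L_2,L_3$ form a progression, the copies are the $N^{n-2}|D|$ solutions of $\sum_jz_j=0$ and $L_1\in D$.

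In both cases, copies have density at most $1/N$, and each $z_e$ extends to at most one copy. Thus, for a uniform copy, $z_e$ takes each value with probability at most $\alpha^{-1}N^{-|e|}$.

**A chain of cubes.** Let $m=\lceil n\log_2N\rceil$. A *cell* is an element of
$$\mathcal Q=\bigcup_{i=1}^m\{i-1,i\}^H.$$
The cells $i\mathbf 1$ with $1\le i\le m$ are *special*. All others, including $\mathbf 0$, are *ordinary*.

The $k$-th *vertex* of a cell $c$ is $v_k(c)=(c_f)_{f\not\ni k}$. Let $V_k$ be the set of $k$-th vertices, so $|V_k|\le2^nm$. For $e\in H$, the vertices $(v_k(c))_{k\in e}$ record exactly $c_{-e}=(c_f)_{f\ne e}$.

Suppose that $v\in\prod_kV_k$ agrees with some cell on each $e\in H$. We claim that $v$ is the vertex tuple of a cell. By connectivity, all modes outside $f$ record the same value $c_f$. Since $n\ge3$, any two coordinates of $c$ occur together in some $c_{-e}$, so they differ by at most one. Hence $c\in\mathcal Q$.

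We next choose weights of the form
$$w(c)=\sum_{e\in H}\varphi\Big(\sum_{f\ne e}c_f\Big).$$
Suppose that $c\in\{i-1,i\}^H$ has $j$ coordinates equal to $i$, where $1\le j\le n-1$. With $\sigma=(n-1)(i-1)$, we have
$$w(c)=j\varphi(\sigma+j-1)+(n-j)\varphi(\sigma+j).$$
Start with $\varphi(0)=0$. For any signs $\omega_i\in\{\pm1\}$, we can define $\varphi$ recursively so that this value is $\omega_i$ for $j=1$ and zero for $2\le j\le n-1$.

Each summand of $w$ omits a coordinate, so the alternating sum of $w$ over each cube vanishes. With $\zeta=(-1)^{n-1}$, this gives
$$w(i\mathbf 1)=\zeta\big(w((i-1)\mathbf 1)-n\omega_i\big).$$
Take $\omega_i=-\zeta^{m-i+1}$. Then $|w(c)|\le1$ on ordinary cells, whereas $w(m\mathbf 1)=nm$.

**The tensors.** Index mode $k$ by $V_k\times\mathbb Z_N$. Set $A_e(v_e,z_e)=0$ unless $v_e$ comes from a cell $c$. If it does, set
$$A_e(v_e,z_e)=2^{\varphi(\sum_{f\ne e}c_f)},$$
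and multiply this by $\mathbf 1_{z_e\in B_e}$ when $v_e$ also comes from a special cell.

Let $T^*=\frac12\prod_eA_e$. Let $X$ equal $T^*$ on the blocks of ordinary cells, and zero elsewhere. Then $X$ has entries in $[0,1]$. By the claim above, $T^*$ vanishes outside the blocks of cells. Hence $X$ and $T^*$ differ only where the cell is special and $z$ is a copy. These positions have density at most $1/N$.

**The residual is large.** Assign a random element of $\mathbb Z_N$ to each vertex. For each special cell, use an independent uniform copy on its vertices. This is consistent because special cells share no vertices. For all other vertices, use independent uniform elements.

Each cell $c$ now determines a position $x(c)$, and
$$T^*_{x(c)}=2^{w(c)-1}.$$

An ordinary cell $c$ shares vertices with at most two special cells. If $c_e\ne i$, then every vertex shared with $i\mathbf 1$ belongs to a mode in $e$. Consequently, the law of $x(c)$ has density at most $\alpha^{-2}(2^nm)^n$ with respect to the uniform law on positions.

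Suppose that a member $T$ of the format satisfies
$$\|X-T\|^2<\kappa\alpha^2m^{-n-1},\tag{6}$$
where $\kappa\in(0,1)$ is a sufficiently small constant depending on $n$. There are at most $2^nm$ ordinary cells, and $X_{x(c)}\ge1/4$ on each. By Markov's inequality and a union bound, some outcome satisfies
$$q(c):=T_{x(c)}/T^*_{x(c)}\in\big[2^{-2^{-n}},\,2^{2^{-n}}\big]\qquad\text{for all ordinary }c.$$

Fix this outcome. The function $q$ is a product of functions of the tuples $c_{-e}$. Therefore, on each cube, its product over the even corners equals its product over the odd corners. Induction on $i$ shows that $q(i\mathbf 1)>0$ and
$$|\log_2q(i\mathbf 1)|\le|\log_2q((i-1)\mathbf 1)|+(2^n-2)2^{-n}.$$
Since $\mathbf 0$ is ordinary, we obtain $|\log_2q(m\mathbf 1)|\le m$. Hence
$$T_{x(m\mathbf 1)}\ge2^{nm-1-m}\ge2^m.$$

The corresponding entry of $X$ is zero. For large $N$, the total number of entries is at most $(2^nmN)^n\le4^m$. This one entry gives $\|X-T\|^2\ge1$, contradicting (6). Thus
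$$\ell(X)\ge\kappa\alpha^2m^{-n-1}\ge\exp\big(-O(\sqrt{\log N})\big).\qquad\square$$

## E Proof of Lemma 4.4

Implicit constants in this section depend only on $n$.

**An algebra of operators.** Fix an auxiliary Euclidean space $\mathcal E$. A *system* is a family $A=(A_U)_{U\subseteq[n]}$, where $A_U$ acts on $\mathcal E\otimes\mathcal H_U$. Define its components and norm by
$$\widehat A_I=\sum_{U\subseteq I}(-1)^{|I\setminus U|}A_U,\qquad\|A\|_\Sigma=\sum_I\|\widehat A_I\|_1.$$
Then $A_U=\sum_{I\subseteq U}\widehat A_I$. We multiply systems pointwise, so
$$\widehat{(AB)}_U=\sum_{I\cup J=U}\widehat A_I\widehat B_J.\tag{7}$$

Each product in (7) has trace norm at most $\|\widehat A_I\|_1\|\widehat B_J\|_1$. It suffices to check this for rank-one operators $uv^*$ and $u'v'^*$ built from unit vectors. Their product factors, through contractions, via the map obtained by contracting $v$ with $u'$ over their shared spaces. That map is a product of two matrices of Frobenius norm one, so its trace norm is at most one. In particular,
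$$\|AB\|_\Sigma\le\|A\|_\Sigma\|B\|_\Sigma.$$

**Setup.** Let $Z_U$ project onto the orthogonal complement of the sum of those subspaces in the lemma for which $I_j\subseteq U$. These projections form a system with $\mathcal E=\mathbb R$. It suffices to bound its norm by $(2r)^{C_n}$.

We use induction on $n$. For $n=1$, the norm is at most $1+r$. For $n\ge2$, the induction hypothesis gives
$$1\le\Gamma:=\sum_{I\ne[n]}\|\widehat Z_I\|_1\le(2r)^{O(1)}.$$
It remains to bound the trace norm of $Q=-\widehat Z_{[n]}$.

**Reduction to a trace.** Delete the top component of the system $(Z_U)$ to obtain a system $\Pi$ of norm $\Gamma$. For proper $U$, the operator $\Pi_U=Z_U$ is a projection. So only the top component of $\Pi^2-\Pi$ can be nonzero.

We have $\Pi_{[n]}=Z_{[n]}+Q$. Moreover, $Z_UZ_{[n]}=Z_{[n]}$ for all $U$, so $QZ_{[n]}=Z_{[n]}Q=0$. The top component is therefore $Q^2-Q$, and $\|Q^2-Q\|_1\le\Gamma^2+\Gamma$. Every real $\lambda$ satisfies $|\lambda|\le\lambda+2|\lambda^2-\lambda|$. Summing over the eigenvalues of $Q$ gives
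$$\|Q\|_1\le|\mathrm{tr}\,Q|+2(\Gamma^2+\Gamma).\tag{8}$$

**The trace is an Euler characteristic.** Now let $\mathcal E$ be the exterior algebra of $\mathbb R^n$, with its orthonormal basis $(e_U)_{U\subseteq[n]}$. Let $h_k$ be exterior multiplication by the $k$-th basis vector, and let $\partial=\sum_kh_k^*$. Then
$$\partial^2=0,\qquad\partial h_k+h_k\partial=1,\qquad h_k^*h_k+h_kh_k^*=1.$$

The spaces $\bigoplus_{|U|=j}e_U\otimes\mathrm{im}\,Z_U$, inside $\mathcal E\otimes\mathcal H_{[n]}$, form a complex under $\partial$. Its Euler characteristic is $\pm\mathrm{tr}\,Q$. We bound the total dimension of its homology.

The homology in degree $n$ is zero. In degree $n-1$, the cycles are the vectors $\partial e_{[n]}\otimes v$ with $v\in\bigcap_k\mathrm{im}\,Z_{[n]\setminus\{k\}}$. Such a cycle is a boundary exactly when $v\in\mathrm{im}\,Z_{[n]}$. This adds one linear condition for each $j$ with $I_j=[n]$. So the homology in degree $n-1$ has dimension at most $r$.

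For the other degrees, let $\Theta$ project onto degrees at most $n-2$. For $V\subseteq[n]$, define
$$P_V=\sum_{U\ne[n]}e_Ue_U^*\otimes Z_{U\cap V},\qquad d_V=\partial P_V=P_V\partial P_V,$$
$$\Delta_V=\Theta(d_V^*d_V+d_Vd_V^*)\Theta+1-\Theta P_V.$$
By the finite-dimensional Hodge decomposition, $\dim\ker\Delta_{[n]}$ is the total dimension of the homology in degrees at most $n-2$.

For proper $U$, the system $V\mapsto Z_{U\cap V}$ has components $\widehat Z_I$ for $I\subseteq U$, and no others. Hence $\|P\|_\Sigma=O(\Gamma)$ and $\|\Delta\|_\Sigma=O(\Gamma^2)$.

**A spectral gap for proper subsets.** Let $V\ne[n]$, and choose $k\notin V$. If $v\in\mathrm{im}(\Theta P_V)$, then $h_kv\in\mathrm{im}\,P_V$. Using $v=\partial h_kv+h_k\partial v$ and Cauchy–Schwarz, we get
$$\|v\|^2=\langle h_kv,d_V^*v\rangle+\langle d_Vv,h_k^*v\rangle\le\|v\|\,\langle v,\Delta_Vv\rangle^{1/2}.$$
On the orthogonal complement of $\mathrm{im}(\Theta P_V)$, the operator $\Delta_V$ is the identity. Thus $\Delta_V\succeq1$.

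**Bounding the kernel.** Define a system $Y$ by $Y_V=\Delta_V^{-1}$ for proper $V$, and $\widehat Y_{[n]}=0$. We have $\|\widehat Y_\emptyset\|_1\le2^n$. For $\emptyset\ne U\ne[n]$, the $U$-component of $\Delta Y$ vanishes. By (7),
$$\Delta_U\widehat Y_U=-\sum_{I\cup J=U,\ J\ne U}\widehat\Delta_I\widehat Y_J.$$
Since $\Delta_U\succeq1$,
$$\|\widehat Y_U\|_1\le\|\Delta\|_\Sigma\sum_{J\subsetneq U}\|\widehat Y_J\|_1.$$
Induction on $|U|$ gives $\|Y\|_\Sigma=O(\Gamma^{2n})$.

Finally, $\Delta_{[n]}Y_{[n]}=1+F$, where $F$ is the top component of $\Delta Y$. Hence $\|F\|_1=O(\Gamma^{2n+2})$. Every $v\in\ker\Delta_{[n]}$ satisfies $F^*v=-v$, so $\dim\ker\Delta_{[n]}\le\|F\|_1$. We conclude that
$$|\mathrm{tr}\,Q|\le r+O(\Gamma^{2n+2}).$$
Together with (8), this gives $\|Q\|_1\le(2r)^{O(1)}$ and completes the induction. $\square$
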